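# Truncation versus Orthogonalization: A Factor-of-Width Separation in Zeroth-Order Learning of Gaussian Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-guided zeroth-order (ZO) methods choose probes from a layer's inputs and apply a spectral map to the resulting noisy estimate. We show that the choice of map can change the query complexity of training by a factor of the network's width. We assume exact directional derivatives along Gaussian probes. Consider a randomly initialized $m\times n$ layer with $m\ge n$ and fresh isotropic probe subspaces. Raw and orthogonalized updates without momentum need $\widetilde\Omega(mn)$ queries to turn a constant fraction of its neurons toward a given direction. This holds for every architecture, loss and adaptive step size, provided the orthogonalized matrices have rank at most $m/16$. Yet the *noise* in an accumulated activation-guided estimate already encodes the features. By keeping only its leading singular directions, a sufficiently wide two-layer leaky-ReLU network learns any fixed convex Lipschitz multi-index target on Gaussian inputs from $\widetilde O(n)$ queries, independently of $m$. For a single teacher neuron, under a layerwise protocol with polynomially bounded width and weights, raw and orthogonalized updates need $\widetilde\Theta(mn)$ queries to reach squared error $\log^{-2}n$. Truncation needs $\widetilde O(n)$, which is also the sample cost of backpropagation.

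## 1 Introduction

ZO training replaces a backward pass by a few scalar measurements of the gradient. Its use on very large models is usually explained by rates that depend on an effective rank rather than on the parameter count (Malladi et al., 2023). Such rates describe local loss reduction. They leave open how many queries a wide layer needs to acquire a new feature.

AGZO (Lin et al., 2026) perturbs a layer $W\in\mathbb R^{m\times n}$ only within a rank-$r$ subspace of its input activations. AGOZO (Anonymous, 2026) also replaces the estimate by its polar factor. Its analysis shows that $q$ queries give one-step alignment of order $\sqrt{q/(m+r)}$. It also shows that orthogonalization changes a descent certificate by a constant factor, part of which is the price of discarding query amplitudes. Two questions remain. Does the additive scale $m+r$ govern learning over a whole run? And how much can the spectral map matter?

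Our first result shows that the cost of learning a feature is multiplicative. Credit each query to neuron $j$ in proportion to that neuron's share of the gradient energy, and let $N_j$ be its total credit after $N$ queries. Suppose $m\ge n$ and the initialization and fresh probe subspaces are isotropic. Then any sequence of raw steps and tall orthogonalized steps leaves

$$\cos^2(w_j,u)\le\widetilde O\Big(\frac{1+N/m+N_j}{n}\Big)$$

for a fixed direction $u$, with high probability. Since $\sum_jN_j\le N$, a typical neuron stays nearly orthogonal to $u$ until $N$ approaches $mn$. The step sizes may be chosen by an oracle that knows $u$.

Our second result shows that the same queries contain the feature after only $\widetilde O(n)$ of them. In a wide layer, a sum $M$ of $N$ single-example activation-guided estimates satisfies

$$\frac{M^\top M}{mN}\approx\mathbb E[G^\top G],$$

where $G$ is the per-example gradient. The sum is a poor estimate of the mean gradient, but its noise is largest along the input directions that matter. Orthogonalization erases this difference. A raw step retains it, but only as a bounded excess of variance in a few of $n$ directions. Truncation to the leading singular directions extracts it.

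**Contributions.** (i) We prove a per-neuron alignment bound along entire trajectories, allowing changing bases, gradient accumulation and queries shared across layers (Section 4.1). (ii) For two-layer networks on Gaussian inputs, we derive test-error lower bounds, which AGZO and AGOZO attain up to logarithms on a single neuron (Section 4.2). (iii) We prove that truncation learns convex Lipschitz multi-index targets with a width-independent number of queries (Section 4.3). (iv) Under layerwise training, these results separate two spectral maps on the same probes by a factor of $m$, up to logarithms (Section 4.4). Limitations and related work appear in Appendices A and B.

## 2 The Query Model and the Truncated Update

We study one block $W\in\mathbb R^{m\times n}$ with $n\ge2$. Its rows $w_j$ are the neurons.

**Rounds.** A round is specified by a gradient $G\in\mathbb R^{m\times n}$, a basis $A$ with orthonormal columns in $\mathbb R^n$, a level $\nu\ge0$, and a query count $q\ge1$. With $S=GA$, it returns

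$$y_i=\langle S,R_i\rangle+\nu\xi_i\quad(1\le i\le q),\qquad \widehat G=\frac1q\sum_iy_iR_iA^\top .\tag{1}$$

The matrices $R_i$ and scalars $\xi_i$ are independent standard Gaussians. The term $\nu\xi_i$ represents other blocks perturbed by the same query. This is the ideal estimator of Anonymous (2026).

**Steps.** A step first specifies one or more rounds, in any way that depends on the history and on new data. It runs them with independent probes and forms $M=\sum_sc_s\widehat G_s$. Its *subspace* $\mathcal A$ is the span of the bases of the rounds with $c_s\ne0$ and a nonzero response. Let $r=\dim\mathcal A$.

- A *raw step* has one round and sets $W^+=W-\eta M$.
- A *polar step* has $r\le m/16$ and sets $W^+=W-\eta\,\mathrm{msign}(M)$.

Here $\mathrm{msign}$ replaces all nonzero singular values by one. The real scalars $\eta$ and $c_s$ may depend on the history, the target, the round specifications and all responses. They depend on the current probes only through the responses.

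A *standard run* is a sequence of raw and polar steps using at most $N$ queries in total. This includes the ideal forms of MeZO ($A=I$) and AGZO. It also includes AGOZO under the aspect condition used in its analysis. Nothing is assumed about where $G$ comes from, so the architecture and loss are arbitrary.

**The truncated update.** At fixed weights, take $N$ independent examples with layer inputs $x_s$. Make one query on each, with $A_s=x_s/\|x_s\|$ and $\nu=0$, and set

$$M=\sum_{s=1}^N\widehat G_s,\qquad W^+=W-\mathrm{msign}_k(M).\tag{2}$$

The map $\mathrm{msign}_k$ sets the top $k$ singular values to one and the others to zero. Chen & Ma (2026) use this map in ZO training with different probes. If $m\ge16n$, replacing $\mathrm{msign}_k$ by $\mathrm{msign}$ turns (2) into a polar step.

## 3 Geometric Foundations

Below, $C$ and $c$ are positive constants that may change between lines. They are universal unless a dependence is stated. For $\delta\in(0,1/2]$, put $L=\log(2mnN/\delta)$.

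### 3.1 Row shares and diffuse subspaces

The *share* of neuron $j$ in a round and its *credit* over a run are

$$\theta_j=\frac{\|S^\top e_j\|^2}{\|S\|_F^2+\nu^2},\qquad N_j=\sum_{\text{rounds }s}q_s\theta_{s,j},$$

with $0/0=0$. Thus $\sum_jN_j\le N$. This refines the layerwise signal fraction of Anonymous (2026).

Fix a unit vector $u$. A run is *$d$-diffuse for row $j$* if the initial row is nonzero with $\cos^2(w_j,u)\le1/d$, and every step satisfies

$$\|\Pi_{\mathcal A}e\|^2\le r/d\qquad\text{for }e=u\text{ and }e=w_j/\|w_j\|.\tag{3}$$

Here $w_j$ is the row before the step, and $\Pi_{\mathcal A}$ is the orthogonal projector. Condition (3) is automatic when $r\ge d$.

Call a run *fresh* if two conditions hold. Each initial row is nonzero and has a rotation-invariant law. Given the history, the tuple of round subspaces of each step also has a rotation-invariant law. The second condition holds for identity bases, fresh Haar bases, and leading singular subspaces of fresh standard Gaussian batches.

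**Proposition 3.1.** *With probability at least $1-\delta$, a fresh run is $(cn/L)$-diffuse for every row.*

*Proof.* An $r$-dimensional $\mathcal A$ is spanned by at most $r$ round subspaces. There are at most $(2N)^r\le e^{rL}$ such subfamilies. The span of a fixed subfamily, conditioned on having dimension $r$, is uniformly distributed. By concentration on the sphere, it satisfies $\|\Pi e\|^2\le CrL/n$ except with probability $e^{-5rL}$. Take a union bound over subfamilies, dimensions, steps and the $m+1$ vectors $e$. The case $r=1$ also handles initialization. ∎

### 3.2 Alignment controls test error

Let $x\sim N(0,I_n)$, and consider

$$f_\star(x)=\phi(U^\top x),\qquad f(x)=\sum_{j=1}^ma_j\,\sigma(\langle w_j,x\rangle+\beta_j).\tag{4}$$

The matrix $U\in\mathbb R^{n\times k}$ has orthonormal columns, $\phi$ is square integrable, and $\sigma$ is 1-Lipschitz. Function norms are Gaussian $L^2$ norms. Write $\phi_{\ge\ell}$ for the part of $\phi$ of Hermite degree at least $\ell$, and put $\rho_j=\|U^\top w_j\|/\|w_j\|$. The following is a standard Hermite estimate.

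**Proposition 3.2.** *For every $\ell\ge1$,* $\ \|f-f_\star\|\ge\|\phi_{\ge\ell}\|-\sum_j|a_j|\|w_j\|\rho_j^\ell$.

*Proof.* Expand neuron $j$ in orthonormal Hermite polynomials of $\langle w_j,x\rangle/\|w_j\|$. By the Gaussian Poincaré inequality, its nonconstant coefficients have squared sum at most $\|w_j\|^2$. Conditional expectation given $U^\top x$ preserves degrees and multiplies the norm of the degree-$i$ term by $\rho_j^i$. Hence the neuron's inner product with $g=\phi_{\ge\ell}(U^\top x)$ is at most $\|w_j\|\rho_j^\ell\|g\|$ in absolute value. Apply Cauchy–Schwarz to $\langle f_\star-f,g\rangle$. ∎

## 4 Main Theoretical Results

### 4.1 Per-neuron alignment along a whole run

**Theorem 4.1 (Alignment bound).** *Fix a unit vector $u$ and $0<d\le m$. In any standard run, with probability at least $1-\delta$, every row $j$ for which the run is $d$-diffuse ends with*

$$\cos^2(w_j,u)\le\frac{CL^4}{d}\Big(1+\frac Nm+N_j\Big).$$

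Appendix C gives the proof. It first shows that each row of a polar step is close to a symmetric random vector, regardless of the conditioning of $M$. It then tracks a high power of the cosine. A longer step adds more signal but also dilutes the existing alignment, and the resulting bound is uniform in the step length.

Summing over rows and using Proposition 3.1 gives the following.

**Corollary 4.2.** *If $m\ge n$, a fresh standard run satisfies, with probability at least $1-2\delta$,*

$$\frac1m\sum_j\cos^2(w_j,u)\le\frac{CL^5}{n}\Big(1+\frac Nm\Big).$$

Theorem 4.1 also covers stale bases and bases chosen to contain $u$. Suppose every step has rank $r\le m$ and the initial squared cosines are at most $1/r$. Then $d=r$ is admissible, and the average is at most $CL^4(1+N/m)/r$. So for $r\gg L^4$, constant average alignment takes $\widetilde\Omega(mr)$ queries even with a perfect basis.

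### 4.2 Test error and a matching upper bound

**Setting.** The first layer of (4) is trained *layerwise* if:

- $\sigma(t)=\max(t,\kappa t)$ for a fixed $\kappa\in(0,1)$;
- the $|a_j|$ are all equal while $W$ is trained;
- each round uses a fresh batch of at most $n/4$ inputs and a basis whose span contains the batch;
- the loss is any differentiable function of the batch outputs, and may depend on the labels.

The third condition gives full activation coverage. After $W$ is trained, the readout and biases may be refitted in any way.

**Theorem 4.3 (Test-error lower bound).** *Let $m\ge n$, and train $W$ in (4) by a fresh standard run. Put $\bar\rho^2=C\log^5(2mnN)(1+N/m)/n$, where $C$ depends only on $k$ and, in part (b), on $\kappa$. Each statement holds with probability at least $0.99$, simultaneously for all $B$, final readouts and biases.*

*(a) For any loss, batch sizes and training of the other parameters,*

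$$\max_j|a_j|\|w_j\|\le B/m\quad\Longrightarrow\quad\|f-f_\star\|\ge\|\phi_{\ge2}\|-B\bar\rho^2 .$$

*(b) Under layerwise training, $\max_j\rho_j\le\bar\rho$. Consequently, for every $\ell\ge1$,*

$$\sum_j|a_j|\|w_j\|\le B\quad\Longrightarrow\quad\|f-f_\star\|\ge\|\phi_{\ge\ell}\|-B\bar\rho^{\,\ell}.$$

Part (b) allows very large readouts. Suppose $m$ and $B$ are polynomial in $n$, and $N\le mn^{1-\xi}$ for a fixed $\xi\in(0,1)$. Taking $\ell$ to be a large constant shows that every fixed nonpolynomial target retains error bounded away from zero as $n\to\infty$.

Our upper bounds use $a_j=1/m$, independent initial weights $N(0,1/(m^2n))$, and a correlation loss

$$-\chi(f_\star(x))\,f(x),\tag{5}$$

where $\chi$ is a Lipschitz transformation of the label.

**Proposition 4.4 (AGZO and AGOZO attain the bound).** *Let $f_\star(x)=\sigma(\langle u,x\rangle)$ with $\sigma$ the leaky ReLU. Use zero biases and $\chi=\sigma^{-1}$. With one example and one query per step, both raw and polar activation-guided steps admit step sizes, computed from the responses, for which*

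$$\mathbb E\|f-f_\star\|^2\le m^{-2}+\frac{4(m+2)(n+2)}{N}.$$

*Backpropagation on $N$ examples attains the same bound without the factor $m+2$.*

Appendix D proves both results.

### 4.3 What truncation retains

The next statement concerns one linear layer in any network. For one example, its gradient is $G=\zeta x^\top$, where $x$ is the layer input and $\zeta$ the upstream signal.

**Theorem 4.5 (The noise encodes the gradient second moment).** *Suppose $\|\zeta\|$ and all unit projections of $x$ have subgaussian norm at most $K_0$. If $n\log^4(2N)\le N\le m$, the matrix $M$ in (2) satisfies, with probability at least $0.99$,*

$$\Big\|\frac{M^\top M}{mN}-\mathbb E[G^\top G]\Big\|_{\rm op}\le C_{K_0}\bigg(\sqrt{\frac{n\log^4(2N)}{N}}+\sqrt{\frac Nm}\bigg).$$

The error decreases with the width. To turn this into a learner, define *truncated AGZO* for the leaky-ReLU network (4) as follows.

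1. Apply (2) once to $W$, with loss (5).
2. Reset $a=0$. Train the readout, viewed as a $1\times m$ block, by $T$ single-example, single-query AGZO steps of size $T^{-1/2}$ on $\frac12(f-f_\star)^2$. Return the average readout.

The method makes $N+T$ queries and no backward pass.

**Theorem 4.6 (Width-independent learning).** *Let $\phi$ and $\chi$ be Lipschitz, and suppose*

$$\Sigma_\chi:=\mathbb E_{z\sim N(0,I_k)}\big[\chi(\phi(z))^2(zz^\top-I_k)\big]\succ0 .\tag{6}$$

*Let $0<\epsilon<1$. Truncated AGZO achieves $\|f-f_\star\|^2\le\epsilon$ with probability at least $0.9$ in each of the following cases.*

*(a) The biases are independent $N(0,1/m)$, $N=\lceil Cn\log^4n\rceil$, $T=\lceil C\rceil$ and $m\ge CN$, for a suitable $C=C(\phi,\chi,\kappa,\epsilon)$.*

*(b) The target, loss and biases are those of Proposition 4.4, $N=\lceil C(n/\epsilon)\log^4(n/\epsilon)\rceil$, $T=\lceil C/\epsilon^2\rceil$ and $m\ge CN/\epsilon$, for a suitable $C=C(\kappa)$.*

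*With the single choice $\chi(t)=\max(t,0)$, condition (6) holds for every convex Lipschitz $\phi$ that is not invariant along any direction.*

Invariant directions can be removed by reducing $k$. So every nonconstant convex Lipschitz multi-index target is covered, including maxima of affine functions and positive sums of neurons. Appendix E proves Theorems 4.5 and 4.6.

### 4.4 The separation

**Corollary 4.7.** *Fix $\kappa\in(0,1)$ and $K\ge2$. Let $n$ be sufficiently large, $n\log^9n\le m\le n^K$, and $f_\star(x)=\sigma(\langle u,x\rangle)$. Consider layerwise training that must achieve, with probability at least $0.9$,*

$$\|f-f_\star\|^2\le\log^{-2}n\quad\text{and}\quad\sum_j|a_j|\|w_j\|\le n^K .$$

*The following costs hold, with constants depending only on $\kappa$ and $K$.*

| Method | Spectral map | Cost |
|---|---|---|
| Every fresh standard run | identity or $\mathrm{msign}$ | $\Omega(mn/\log^5n)$ queries |
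| AGZO, AGOZO | identity, $\mathrm{msign}$ | $O(mn\log^2n)$ queries |
| Truncated AGZO | $\mathrm{msign}_1$ | $O(n\log^6n)$ queries |
| Backpropagation | identity | $O(n\log^2n)$ gradients |

*Proof.* The upper bounds follow from Proposition 4.4 with Markov's inequality, and from Theorem 4.6(b) with $\epsilon=\log^{-2}n$. Their proofs also bound $\|a\|\|W\|_F$ by a constant.

For the lower bound, $N\le cmn/\log^5n$ gives $\bar\rho\le1/2$. The squared Hermite coefficient of $|t|$ in degree $2i$ is

$$\frac2\pi\binom{2i}{i}\frac{4^{-i}}{(2i-1)^2}\asymp i^{-5/2}.$$

Hence $\|\sigma_{\ge\ell}\|\ge c\ell^{-3/4}$. Theorem 4.3(b) with $\ell=\lceil(K+1)\log_2n\rceil$ gives squared error at least $c\log^{-3/2}n$, with probability $0.99$. ∎

## 5 Conclusion

In the ideal query model with fresh isotropic subspaces, raw and orthogonalized updates need about one query per weight to align a wide layer with a new feature. Adaptive scalar step sizes do not change this. Activation-guided queries nevertheless record the feature in the singular values of their accumulated noise, and truncation recovers it at a cost independent of width. The amplitude information that orthogonalization discards is worth a constant factor in a one-step certificate. In the learning problem of Corollary 4.7, it is worth a factor of the width.

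## References

Anonymous. AGOZO: Activation-guided orthogonalized zeroth-order optimization for LLM fine-tuning. Under review at ICLR 2027, 2026.

D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

E. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Trans. Inf. Theory*, 2015.

J. Chen and Z. Ma. Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration. arXiv:2605.09034, 2026.

A. Damian, J. Lee, and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.

V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

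N. Hiratani, Y. Mehta, T. Lillicrap, and P. Latham. On the stability and scalability of node perturbation learning. *NeurIPS*, 2022.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

J. Hübotter, S. Thill, M. van Gerven, and N. Ahmad. An educated guess: Deriving statistically aligned gradient estimates for zeroth-order optimisation. arXiv:2611.08712, 2026.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.

Y. Lang et al. Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155, 2026.

K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.

R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.

Z. Li, B. Ying, Z. Liu, and H. Yang. Learning dynamics of zeroth-order optimization: A kernel perspective. arXiv:2605.03373, 2026.

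W. Lin, Y. Jiang, Q. Song, Q. Xiang, and H. Xu. AGZO: Activation-guided zeroth-order optimization for LLM fine-tuning. *ICML*, 2026.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Werfel, X. Xie, and H. S. Seung. Learning curves for stochastic gradient descent in linear feedforward networks. *Neural Computation*, 2005.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

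Y. Yu, T. Wang, and R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

C. Zhang et al. Model evolution under zeroth-order optimization: A neural tangent kernel perspective. arXiv:2603.21169, 2026.

## A Limitations and Future Work

**Class of methods.** Theorem 4.1 restricts update rules and is not an oracle lower bound. It does not cover momentum across steps, Newton–Schulz approximations or finite-difference error. It also excludes probes confined to a few neurons or to a left subspace, as in the original ZO-Muon (Lang et al., 2026).

**Learning model.** The test-error results concern two-layer networks and Gaussian inputs. The upper bounds train the first layer with loss (5). The truncated step needs the index dimension $k$ and one extra $m\times n$ buffer. It selects features and need not reduce the current loss.

**Empirical scope.** We report no experiments. The logarithmic factors make the lower bounds asymptotic, so they make no numerical prediction at ranks such as $r=16$.

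## B Related Work

**Orthogonalization under noise.** The closest work is Anonymous (2026). We use its query model, conditional Gaussian decomposition and projection argument for smallest singular values. Its guarantees concern one step. Xie (2026) studies noisy first-order orthogonalization near an optimum. Chen & Ma (2026) introduce partial orthogonalization for ZO to suppress unreliable gradient directions, and prove a stationarity bound. In our analysis the retained directions come from the noise covariance.

**Perturbation learning and width.** Werfel et al. (2005) compute the slowdown of perturbation learning in linear networks. Hiratani et al. (2022) study its scaling and the instability caused by weight diffusion. Single-example activation guidance coincides with node perturbation (Hübotter et al., 2026). Kernel descriptions of ZO training appear in Zhang et al. (2026) and Li et al. (2026). Oracle lower bounds such as Kerger (2026) and Xia & Yuan (2026) apply to more algorithms, but use specially constructed objectives.

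**Index models.** Bounding alignment by comparing drift with noise is a familiar approach for first-order SGD (Ben Arous et al., 2021; Barzilai & Shamir, 2026). Yehudai & Shamir (2019) show that random features cannot efficiently fit one neuron. One large step followed by readout training is the scheme of Damian et al. (2022), among others. Label-weighted covariance estimators are classical (Li, 1992; Candès et al., 2015), and $\mathbb E[G^\top G]$ is the right factor in Shampoo (Gupta et al., 2018). We claim no novelty for that estimator. The new points are that accumulated ZO noise computes it, and that standard runs cannot exploit it.

## C Proof of Theorem 4.1

We use Gaussian concentration for Lipschitz functions. We also use that a standard Gaussian $a\times b$ matrix with $a\ge b$ has all singular values in $\sqrt a\pm(\sqrt b+t)$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

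The theorem is trivial unless $d\ge CL^4$. Since $m\ge d$, we may assume that $m/L$ exceeds a large constant. An event is *typical* if it fails with conditional probability at most $e^{-10L}$.

### C.1 One row of one step

The first lemma is a differential form of a relative perturbation bound (cf. Li, 1997).

**Lemma C.1.** *Let $Y\in\mathbb R^{m\times r}$ have full column rank, and let $\Lambda$ be invertible. The derivative of $Y\mapsto\mathrm{msign}(Y\Lambda)$ has Frobenius-to-Frobenius norm at most $\sqrt2/\sigma_{\min}(Y)$.*

*Proof.* A perturbation $\dot Y$ changes $X=Y\Lambda$ by $EX$, where $E=\dot YY^+$ and $\|E\|_F\le\|\dot Y\|_F/\sigma_{\min}(Y)$. Let $O$ contain the left singular vectors of $X$, with singular values $\lambda_i$. Put $E_1=O^\top EO$ and $E_2=O_\perp^\top EO$.

By the standard formula (see Anonymous, 2026, proof of Lemma I.7), the polar derivative in singular-vector coordinates has lower block $E_2$ and upper block with entries

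$$\frac{(E_1)_{il}\lambda_l-(E_1)_{li}\lambda_i}{\lambda_i+\lambda_l}.$$

The square of this entry is at most $(E_1)_{il}^2+(E_1)_{li}^2$. The total squared norm is therefore at most $2\|E\|_F^2$. ∎

Fix a row $j$ and a step with $r\ge1$. Discard rounds with $S_s=0$ and $\nu_s=0$. Condition on the history, the round specifications, the responses and the scalars. Writing $y_s$ for the response vector of round $s$, set

$$\bar S_s=\frac{S_s}{(\|S_s\|_F^2+\nu_s^2)^{1/2}},\qquad\tau_s=\frac{\|y_s\|}{(\|S_s\|_F^2+\nu_s^2)^{1/2}},\qquad\gamma^2=C_0^2L^2\sum_sq_s\Big(\theta_{s,j}+\frac1m\Big),$$

where $C_0$ is a large constant. Before conditioning on the responses, $\tau_s^2\sim\chi^2_{q_s}$. Thus each round typically satisfies

$$\tau_s^2\le CLq_s.\tag{7}$$

**Lemma C.2 (Row structure).** *Assume (7). The increment of row $j$ is $v=\alpha Ao$, where the scalar $\alpha$ and the orthonormal basis $A$ of $\mathcal A$ are fixed by the conditioning. There are $z\sim N(0,I_r)$ and a random odd 5-Lipschitz map $\psi$, independent of $z$, such that*

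$$\|o-\psi(z)\|\le\gamma,\qquad\|o\|\ge\|z\|/2-\gamma\tag{8}$$

*except with probability $e^{-8L}$.*

*Proof.* Gaussian conditioning gives

$$Y_s:=\sum_i\frac{y_{s,i}}{\|y_s\|}R_{s,i}=\tau_s\bar S_s+\Xi_s.$$

The $\Xi_s$ are independent centered Gaussians with covariance $I-\bar S_s\otimes\bar S_s$. Add independent standard Gaussians $g_s$ to the probability space, and put $Z_s=\Xi_s+g_s\bar S_s$. Then $Z_s$ is standard Gaussian, $\mathbb E[g_sZ_s]=\bar S_s$, and

$$Y_s=Z_s+(\tau_s-g_s)\bar S_s .$$

For a raw step, let $o$ and $z$ be the $j$th rows of $Y_1$ and $Z_1$, and let $\psi$ be the identity. Then $\|o-z\|=|\tau_1-g_1|\sqrt{\theta_{1,j}}\le\gamma$ typically, which gives (8).

*Representation of a polar step.* Write $M=[Y_1,Y_2,\dots]B$, where $B$ stacks fixed multiples of the $A_s^\top$. Take the compact SVD $B=V\Lambda A^\top$, and split $V$ into the corresponding row blocks $V_s$. Then $\mathrm{msign}(M)=\mathrm{msign}(Y\Lambda)A^\top$, where

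$$Y=Z+\mu-E,\qquad Z=\sum_sZ_sV_s,\qquad\mu=\sum_s\tau_s\bar S_sV_s,\qquad E=\sum_sg_s\bar S_sV_s .$$

Since $V^\top V=I_r$, the matrix $Z$ is standard Gaussian. Also, for any matrices $D_s$,

$$\Big\|\sum_sD_sV_s\Big\|_F^2\le\sum_s\|D_s\|_F^2.\tag{9}$$

Let $o$ be $\sqrt m$ times row $j$ of $\mathrm{msign}(Y\Lambda)$, and let $z$ be row $j$ of $Z$.

*Decoupling row $j$.* Let $P=I-e_je_j^\top$ and $g_s'=g_s-\langle Z_s^\top e_j,\bar S_s^\top e_j\rangle$. The $g_s'$ are independent and have variance at most one. Together with the $PZ_s$, they are independent of the $j$th rows of all $Z_s$. Define

$$E'=\sum_sg_s'\bar S_sV_s,\qquad Y'=Z+P(\mu-E').$$

Row $j$ of $Y'$ is $z$, and $PY'$ is independent of $z$. The variable $g_s-g_s'$ has variance $\theta_{s,j}$. By (7) and (9), typically

$$\|Y-Y'\|_F^2\le\sum_s\big[(\tau_s-g_s)^2\theta_{s,j}+(g_s-g_s')^2\big]\le CL\sum_sq_s\theta_{s,j}.\tag{10}$$

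*Conditioning.* By (9), $\|E\|_F$ is 1-Lipschitz in $(g_s)$. Moreover $\mathbb E\|E\|_F^2\le\sum_s\|V_s\|_F^2=r$. The same holds for $E'$, so typically both norms are at most $\sqrt r+C\sqrt L$.

Projecting onto the orthogonal complement of $e_j$ and $\mathrm{col}(\mu)$ shows that typically

$$\sigma_{\min}(P(Z+\mu))\ge\sqrt{m-1-r}-\sqrt r-C\sqrt L .$$

Since $r\le m/16$, every $Y''$ on the segment from $Y$ to $Y'$ then has

$$\sigma_{\min}(PY'')\ge\big(\sqrt{7/8}-1/2\big)\sqrt m-C\sqrt L\ge\sqrt m/3.$$

If $\sigma_{\min}(PY')\ge\sqrt m/3$, let $\psi(z)$ be $\sqrt m$ times row $j$ of $\mathrm{msign}((PY'+e_jz^\top)\Lambda)$. Otherwise let $\psi=0$. Negating row $j$ is an orthogonal transformation, so $\psi$ is odd. Adding a row cannot decrease $\sigma_{\min}$, so Lemma C.1 shows that $\psi$ is 5-Lipschitz. On the events above, the same lemma and (10) give $\|o-\psi(z)\|\le5\|Y-Y'\|_F\le\gamma/2$.

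*Size.* The quantity $\|\psi(z)\|/\sqrt m$ is the length of the projection of $e_j$ onto $\mathrm{col}(Y')$. Testing against $Y'z$ gives

$$\|\psi(z)\|\ge\sqrt m\,\|z\|^2/\|Y'z\|.$$

Typically $\|Z\|_{\rm op}+\|E'\|_F\le2\sqrt m$ and $\|\mu z\|\le C\sqrt L\|\mu\|_F$. By (7) and (9), $\|\mu\|_F^2\le CL\sum_sq_s$. Hence $\|Y'z\|\le\sqrt m(2\|z\|+\gamma)$, and

$$\|\psi(z)\|\ge\frac{\|z\|^2}{2\|z\|+\gamma}\ge\frac{\|z\|}2-\frac\gamma4 .$$

This proves (8). ∎

### C.2 A potential inequality for every step length

Let $X(w)=\langle w,u\rangle/\|w\|$. For an integer $p\ge1$ and a large constant $C_2$, define

$$\rho^2=C_2L^2p/d,\qquad\Psi(w)=(X(w)/\rho)^{2p}.$$

**Lemma C.3.** *Assume (3), (7), and that the current row $w$ is nonzero. There is an event $\mathcal E$, not depending on $p$, with $\mathbb P(\mathcal E^c)\le e^{-5L}$ and the following property. Whenever $\rho\le1$ and $\gamma^2\le p$, we have $w+v\neq0$ on $\mathcal E$, and*

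$$\mathbb E[\Psi(w+v);\mathcal E]\le e^{\gamma^2}\Psi(w)+4^p .$$

*Proof.* Rescale so that $\|w\|=1$. Let $\mathcal E$ be the event that (8) holds, that $|\|z\|-\sqrt r|\le C\sqrt L$, and that

$$|\langle\psi(z),A^\top e\rangle|\le C\sqrt{Lr/d}\qquad\text{for }e\in\{u,w\}.$$

The last condition is typical by (3), because $\psi$ is odd, Lipschitz and independent of $z$.

*Step 1: the increment is nearly orthogonal to $u$ and $w$.* On $\mathcal E$,

$$|\langle v,e\rangle|\le C_1(\sqrt L+\gamma)\,d^{-1/2}\|v\|\qquad\text{for }e\in\{u,w\},\tag{11}$$

with $C_1\ge1$. If $\sqrt r\le C'(\sqrt L+\gamma)$, this follows from (3). Otherwise, for $C'$ large, $\|o\|\ge\sqrt r/4$, while $|\langle o,A^\top e\rangle|\le(C\sqrt L+\gamma)\sqrt{r/d}$. This also gives (11).

Write the coefficient in (11) as $\omega\rho$, and put $\lambda=4\omega\sqrt p$. With $c_2=32C_1^2/C_2$,

$$\lambda^2\le c_2(1+\gamma^2)/L.\tag{12}$$

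We take $C_2$ large, so that $c_2$ is small. Since $\gamma^2\le p$, this gives $\omega\le1/100$.

Let $s=\|v\|$, $X=X(w)$ and $X^+=X(w+v)$. On $\mathcal E$ we have $\|w+v\|^2\ge(1-\omega)(1+s^2)>0$. If $|X|<\rho$, then

$$|X^+|\le\frac{\rho(1+\omega s)}{\sqrt{(1-\omega)(1+s^2)}}\le2\rho,$$

and the lemma follows. From now on assume $|X|\ge\rho$.

*Step 2: a pointwise bound.* Put $\alpha_1=\langle v,u\rangle/X$, $\alpha_2=\langle v,w\rangle$ and $\Delta=2(\alpha_1-\alpha_2)$. On $\mathcal E$, $|\alpha_1|,|\alpha_2|\le\omega s$, and

$$\Big(\frac{X^+}X\Big)^2-1=\frac{\Delta+\alpha_1^2-s^2}{D},\qquad D=1+2\alpha_2+s^2 .$$

If $s\le1$, then $D\le2.02$ and $|1/D-1|\le1.03s$, so the right side is at most $\Delta-s^2/3$. If $s>1$, the numerator is at most $-0.95s^2$ and $D\le2.02s^2$, so the right side is at most $-1/3$.

Let $J=(X^+/X)^{2p}$ and $t=s\sqrt p$. Then $|p\Delta|\le\lambda t$, and

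$$J\le e^{p\Delta-t^2/3}\quad(s\le1),\qquad J\le(2/3)^p\quad(s>1).\tag{13}$$

In particular $J\le e^{\lambda^2}$. If $\gamma\ge1/8$, then (12) gives $\lambda^2\le65c_2\gamma^2\le\gamma^2$, and we are done.

*Step 3: averaging when $\gamma<1/8$.* Now $\lambda^2\le2c_2/L\le10^{-4}$. For $t\le1$, apply $e^x\le1+x+x^2$ to (13), where $|x|\le0.35t$. For $t>1$, (13) gives $J\le4/5$. Thus on $\mathcal E$,

$$J\le1+p\Delta\,\mathbf 1_{t\le1}-\tfrac15\min(t^2,1).\tag{14}$$

Put $t_0=|\alpha|\sqrt{pr}$, so that $t=t_0\|o\|/\sqrt r$. Let $H=\mathbb E[\min(t^2,1);\mathcal E]$. The event $\|z\|\ge\sqrt r/2$ has probability at least $1/4$, and on $\mathcal E$ it implies $\|o\|\ge\sqrt r/8$. Hence $H\ge c\min(t_0^2,1)$. On $\mathcal E$ we also have $\|o\|\le5\|z\|+\gamma\le C_3\sqrt{Lr}$, with $C_3\ge1$. Neither $c$ nor $C_3$ depends on $C_2$.

Suppose first that $t_0>1/(C_3\sqrt L)$. Then $H\ge c'/L$. The middle term of (14) contributes at most $\lambda\sqrt H\le H/5$ in expectation, so $\mathbb E[J;\mathcal E]\le1$.

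Otherwise $t\le1$ throughout $\mathcal E$. Write $p\Delta=\langle b,o\rangle$ with the fixed vector $b=2p\alpha A^\top(u/X-w)$. By (3), $\|b\|\le\lambda t_0$. Since $\mathbb E\psi(z)=0$ and $\gamma\ge m^{-1/2}$,

$$\|\mathbb E[o;\mathcal E]\|\le\gamma+\|\mathbb E[\psi(z);\mathcal E^c]\|\le\gamma+5\sqrt r\,e^{-5L/2}\le2\gamma .$$

Therefore

$$\mathbb E[J;\mathcal E]\le1+2\lambda t_0\gamma-ct_0^2/5\le1+5\lambda^2\gamma^2/c\le e^{\gamma^2}.\qquad∎$$

### C.3 Completing the proof

Fix $j$ and an integer $p\ge3L$ with $\rho\le1$. Pad the run to $N$ steps. Steps with $r=0$ leave $W$ unchanged, and we give them $\gamma=0$.

Let $I_t$ indicate that the initial condition for diffuseness holds, that the first $t$ steps satisfy (3), (7) and their events $\mathcal E$, and that $\sum_{i\le t}\gamma_i^2\le p$. Define

$$\Phi_t=I_t\,\Psi(w_{j,t})\exp\Big(-\sum_{i\le t}\gamma_i^2\Big).$$

Conditions (3) and (7) and the value $\gamma_t$ are fixed by the conditioning at step $t$. Lemma C.3 therefore gives $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+4^p$. Also $\Phi_0\le1$. By Markov's inequality,

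$$\mathbb P\big(I_N=1,\ |X(w_{j,N})|\ge6\rho\big)\le2N(4e/36)^p\le2Ne^{-p}.$$

The sum over all $j$ and $p\ge3L$ is at most $\delta/2$. Failures of (7), or of an event $\mathcal E$ at a step where it is defined, have total probability at most $2mNe^{-5L}\le\delta/2$.

Outside these events, take a row for which the run is $d$-diffuse, and choose

$$p=\big\lceil3L+C_0^2L^2(N_j+N/m)\big\rceil .$$

If $\rho\le1$, then $I_N=1$, so $X(w_{j,N})^2\le36\rho^2$. If $\rho>1$, the same inequality is trivial. Substituting $\rho^2=C_2L^2p/d$ proves the theorem. ∎

## D Proofs for Section 4.2

**Proof of Theorem 4.3.** Apply Proposition 3.1 and Theorem 4.1 to each column of $U$, with $\delta=1/(400k)$. With probability at least $0.995$, all rows satisfy

$$\rho_j^2\le\frac{CkL^5}{n}\Big(1+\frac Nm+N_j\Big).\tag{15}$$

Summing over $j$ and applying Proposition 3.2 with $\ell=2$ proves (a).

For (b), we may assume $n\ge32L$, since otherwise $\bar\rho\ge1$. Let $X\in\mathbb R^{n\times b}$ hold the inputs of a round, where $b\le n/4$. Except with probability $2Ne^{-n/32}\le\delta$, every such matrix has singular values in $[\sqrt n/4,7\sqrt n/4]$.

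Let $g\in\mathbb R^b$ be the gradient of the loss in the batch outputs. Row $j$ of $G$ is $a_jXD_jg$, where $D_j$ is diagonal with entries in $[\kappa,1]$. The basis spans the batch, so $S$ and $G$ have equal row norms. Since the $|a_j|$ are equal, any two row norms differ by a factor of at most $7/\kappa$. Hence

$$\theta_j\le\frac{49}{\kappa^2m},\qquad N_j\le\frac{49N}{\kappa^2m}.$$

Now (15) gives $\rho_j\le\bar\rho$, and Proposition 3.2 finishes the proof. ∎

**Proof of Proposition 4.4.** Here $G=-m^{-1}\langle u,x\rangle\,\sigma'(Wx)x^\top$. The vector $\langle u,x\rangle x$ is even in $x$, and $\sigma'(t)+\sigma'(-t)=1+\kappa$, with the convention $\sigma'(0)=(1+\kappa)/2$. So for every $W$,

$$\mathbb EG=-\frac{1+\kappa}{2m}\mathbf 1u^\top,\qquad\mathbb E\|G\|_F^2\le\frac{n+2}m .$$

Use $A=x/\|x\|$ and a probe $R\in\mathbb R^m$. Consider the three update directions

$$G,\qquad\widehat G=yRA^\top,\qquad\frac{m|y|}{\mathbb E\|R\|}\,\mathrm{msign}(\widehat G)=\frac m{\mathbb E\|R\|}\frac{yR}{\|R\|}A^\top .$$

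Each has conditional mean $G$. Their conditional second moments are at most $v\|G\|_F^2$, with $v=1$, $m+2$ and $m+1$ respectively. The last value uses $\mathbb E\|R\|\ge m/\sqrt{m+1}$.

Take $N$ steps of size $2m/((1+\kappa)N)$. Then $W_N-W_0-\mathbf 1u^\top$ is a sum of martingale differences, so

$$\frac1m\mathbb E\|W_N-\mathbf 1u^\top\|_F^2\le m^{-2}+\frac{4v(n+2)}N .$$

Finally, $\|f-f_\star\|^2\le\|W_N-\mathbf 1u^\top\|_F^2/m$ because $\sigma$ is 1-Lipschitz. ∎

## E Proofs for Section 4.3

### E.1 Proof of Theorem 4.5

We have $\widehat G_s=R_sb_s^\top$ with $b_s=\langle\zeta_s,R_s\rangle x_s$. Thus $M=RB$, where $R\in\mathbb R^{m\times N}$ is standard Gaussian and $B$ has rows $b_s$. With probability at least $0.995$, $\|R^\top R/m-I\|_{\rm op}\le C\sqrt{N/m}$. On this event, regardless of the dependence between $B$ and $R$,

$$\|M^\top M/m-B^\top B\|_{\rm op}\le C\sqrt{N/m}\,\|B^\top B\|_{\rm op}.\tag{16}$$

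The $b_s$ are independent, with second moment $F=\mathbb E[\|\zeta\|^2xx^\top]=\mathbb E[G^\top G]$. For such rows, Vershynin (2012, Theorem 5.48) gives

$$\mathbb E\|B^\top B/N-F\|_{\rm op}\le\max\big(\|F\|_{\rm op}^{1/2}\iota,\ \iota^2\big),\qquad\iota^2=\frac{C\log(2N)}N\,\mathbb E\max_s\|b_s\|^2 .$$

The norm $\|b_s\|/\sqrt n$ is a product of three subgaussian variables: $\|\zeta_s\|$, the modulus of a standard Gaussian, and $\|x_s\|/\sqrt n$. Hence $\mathbb E\max_s\|b_s\|^2\le C_{K_0}n\log^3(2N)$. Also $\|F\|_{\rm op}\le C_{K_0}$. Markov's inequality and (16) complete the proof. ∎

### E.2 Proof of Theorem 4.6

Constants here may depend on $\phi$, $\chi$ and $\kappa$. We use at most ten probabilistic bounds, each with failure probability at most $0.01$. In case (b), $\Sigma_\chi=\mathbb E[z^2(z^2-1)]=2$.

**Step 1: the right singular vectors.** The map $\mathrm{msign}_k$ is scale invariant, so we may rescale the loss by $\sqrt m$. Then

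$$\|\zeta\|^2=\chi(f_\star(x))^2\,\omega(x),\qquad\omega(x)=\frac1m\sum_j\sigma'(\langle w_{j,0},x\rangle+\beta_j)^2\le1 .$$

For fixed $x\ne0$, over the initialization, $\omega(x)$ has mean $\bar\omega=(1+\kappa^2)/2$ and variance at most $1/m$. By Markov's inequality we may assume

$$\|\omega-\bar\omega\|\le10/\sqrt m,\qquad\|W_0\|_F\le10/\sqrt m,\qquad\|\beta\|\le10.$$

By Cauchy–Schwarz, $\mathbb E[G^\top G]$ is then within $C/\sqrt m$ in operator norm of

$$F_0=\bar\omega\big(\mathbb E[\chi(\phi(z))^2]\,I_n+U\Sigma_\chi U^\top\big).$$

By (6), the top $k$ eigenvectors of $F_0$ span $\mathrm{col}(U)$, with eigengap $\bar\omega\lambda_{\min}(\Sigma_\chi)$.

The Davis–Kahan theorem bounds the Frobenius distance between top-$k$ eigenbases, after a rotation, by $2^{3/2}\sqrt k$ times the operator-norm error divided by this gap (Yu et al., 2015). Apply Theorem 4.5 conditionally on the initialization. We obtain $-\mathrm{msign}_k(M)=\Pi\widehat V^\top$, where $\Pi$ and $\widehat V$ have $k$ orthonormal columns and

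$$\|\widehat V-U\|_F\le C\Big(\sqrt{n\log^4(2N)/N}+\sqrt{N/m}\Big)=:\epsilon_1 .$$

The new neurons are $w_j=w_{j,0}+\widehat V\pi_j$, where $\pi_j$ is row $j$ of $\Pi$.

**Step 2: the left singular vectors.** The columns of $\Pi$ lie in $\mathrm{col}(R)$, and $R/\sqrt m$ is nearly an isometry. So $\sqrt m\,\Pi=R\,\Xi$ for some $\Xi\in\mathbb R^{N\times k}$ with singular values in $[1/2,2]$. Writing $\varrho_j$ for row $j$ of $R$,

$$\sqrt m(\pi_j,\beta_j)=(\Xi^\top\varrho_j,\sqrt m\beta_j).$$

The pairs $(\varrho_j,\sqrt m\beta_j)$ are i.i.d. Membership of the right side in a given box is an intersection of $2k+2$ halfspace conditions on this pair. Such sets have VC dimension at most $C_kN$.

For a class of VC dimension $D$, the expected uniform deviation of empirical frequencies from probabilities is at most $C\sqrt{D/m}$ (Vershynin, 2018, Theorem 8.3.23). Hence, uniformly over $\Xi$ and boxes, the fraction of indices $j$ in a box is within $C\sqrt{N/m}$ of its probability.

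**Step 3: a good readout exists.** Let $\mathcal R(a)=\|f-f_\star\|^2$ for the new first layer. Removing $W_0$ from the weights changes $f$ by at most $\|a\|\|W_0\|_F$.

In case (b), Step 2 shows that $J=\{j:1\le\sqrt m\pi_j\le2\}$ has at least $cm$ elements. Put $a^*_j=1/(|J|\pi_j)$ on $J$ and zero elsewhere. Then $\|a^*\|\le C$. By homogeneity, the network without $W_0$ equals $\sigma(\widehat V^\top x)$. Therefore $\mathcal R(a^*)\le C\epsilon_1^2$.

In case (a), fix $\epsilon_2>0$. The span of leaky-ReLU units contains all units of a bounded nonconstant ramp activation, so it is dense in Gaussian $L^2(\mathbb R^k)$ (Hornik, 1991). Choose a finite sum $\sum_ic_i\sigma(\langle v_i,z\rangle+t_i)$ within $\epsilon_2$ of $\phi$. Around each $(v_i,t_i)$, choose a box so small that moving the parameters within the boxes changes the sum by at most $\epsilon_2$.

Uniformly over admissible $\Xi$, these boxes have probability at least some $p_0>0$. If $m/N$ is large enough, the sets $J_i$ of indices falling in them have size at least $p_0m/2$. Put

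$$a^*=\sqrt m\sum_ic_i\mathbf 1_{J_i}/|J_i| .$$

Then $\|a^*\|\le C_{\epsilon_2}$. Homogeneity and the triangle inequality give $\mathcal R(a^*)^{1/2}\le2\epsilon_2+C_{\epsilon_2}\epsilon_1$.

**Step 4: training the readout.** Let $h=\sigma(Wx+\beta)\in\mathbb R^m$. Since $\|W\|_F$ and $\|\beta\|$ are bounded, $\mathbb E\|h\|^4\le C$. The readout has one row, so its AGZO estimate is

$$g^2\big(\langle a,h\rangle-f_\star(x)\big)h,\qquad g\sim N(0,1).$$

This has mean $\frac12\nabla\mathcal R(a)$ and second moment at most $C(1+\|a^*\|^2+\|a-a^*\|^2)$, with $C$ independent of $\epsilon_2$.

Let $D_t=1+\|a^*\|^2+\mathbb E\|a_t-a^*\|^2$. Convexity of $\mathcal R$ gives

$$D_{t+1}\le(1+C/T)D_t-T^{-1/2}\big(\mathbb E\mathcal R(a_t)-\mathcal R(a^*)\big).$$

Divide by $(1+C/T)^{t+1}$, sum over $t<T$, and apply Jensen's inequality. The average readout satisfies

$$\mathbb E\mathcal R(\bar a)\le e^C\Big(\mathcal R(a^*)+\frac{1+2\|a^*\|^2}{\sqrt T}\Big).$$

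In case (a), choose first $\epsilon_2$, and then $\epsilon_1$ and $T$, to make the right side at most $\epsilon/100$. In case (b), $\epsilon_1\le c\sqrt\epsilon$ and $T\ge C/\epsilon^2$ suffice. These choices give the stated values of $N$, $T$ and $m$, and Markov's inequality proves the error bound. The recursion also gives $D_t\le e^C(D_0+\sqrt T\,\mathcal R(a^*))$, which bounds $\mathbb E\|\bar a\|^2$ by a constant in case (b).

**Convex targets.** Let $\phi$ be convex and Lipschitz. The function $\Upsilon=\max(\phi,0)^2$ is nonnegative, convex and of at most quadratic growth. For a unit vector $e$, integrate by parts along lines parallel to $e$. This expresses

$$e^\top\Sigma_\chi e=\mathbb E\big[\Upsilon(z)(\langle e,z\rangle^2-1)\big]$$

as the Gaussian integral of the nonnegative measure $\partial_e^2\Upsilon$.

If this integral vanishes, $\Upsilon$ is affine on almost every such line, and hence on all of them by continuity. Being nonnegative, it is constant on each. Then $\phi$ is convex and bounded above on each line, so it is invariant along $e$. This is excluded, and (6) follows. ∎
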